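\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\stw}{\sigma_{\mathrm{tw}}}
\newcommand{\spw}{\sigma_{\mathrm{pw}}}
\newcommand{\etw}{e_{\mathrm{tw}}}
\newcommand{\epw}{e_{\mathrm{pw}}}
\newcommand{\cP}{\mathcal{P}}

\title{Concurrency Constrained Scheduling:\\ The Price of Treewidth over Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Treewidth over Pathwidth}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
In concurrency constrained scheduling, jobs that are adjacent in a conflict graph may not overlap in time. For $n$ unit jobs without release times, total completion time (\textsc{Chromatic Sum}), maximum lateness and total tardiness are known to be solvable in time $(tw\cdot\log n)^{O(tw)}$ for treewidth $tw$, and in time $pw^{O(pw)}$ for pathwidth $pw$, up to polynomial factors. We ask whether the logarithm makes treewidth the harder parameter.

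\hspace{15pt}
We show that it doubles the exponent. When a decomposition is given, the optimal constants $c$ in the running times $tw^{c\cdot tw}$ and $pw^{c\cdot pw}$ are exactly $2\stw$ and $\spw$, where $\stw\geq\spw$ are the optimal exponents of SAT on tree and path decompositions. This identity is unconditional. Under the Primal Pathwidth SETH the two constants are $2$ and $1$. We also determine the constants for the weighted objectives, for makespan with release times, and for processing times polynomial in the width. The main tool is a family of graphs on which every minimum sum coloring uses $\Omega(tw\cdot\log n)$ colors. In the dependence on $n$, by contrast, the logarithm can be avoided: for bounded treewidth and bounded processing times, all these problems are solvable in linear time.

\keywords{treewidth \and pathwidth \and scheduling \and concurrency constraints \and chromatic sum \and fine-grained complexity}
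\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of concurrency constrained scheduling consists of jobs $1,\ldots,n$ with positive integer \emph{processing times} $p_j$, and a \emph{conflict graph} $G$ on these jobs. Every job has a machine of its own, and preemption is not allowed. A \emph{schedule} gives each job an integer completion time $C_j\geq p_j$. It is \emph{feasible} if the intervals $[C_j-p_j,C_j)$ of adjacent jobs are disjoint. In three-field notation this setting is written \threefield{P_n}{conc}{\ast}, where $\ast$ is the objective. For unit jobs, minimizing the makespan $C_{\max}=\max_j C_j$ is \textsc{Chromatic Number}, and minimizing the total completion time $\sum C_j$ is \textsc{Chromatic Sum}~\cite{KubickaS89}.

Jobs may also carry nonnegative integer due dates $d_j$, weights $w_j$, or release times $r_j$. The lateness of job $j$ is $L_j=C_j-d_j$, and its tardiness is $T_j=\max\{0,L_j\}$. We write $L_{\max}=\max_j L_j$, $WC_{\max}=\max_j w_jC_j$ and $WL_{\max}=\max_j w_jL_j$. A release time imposes the constraint $C_j-p_j\geq r_j$. Throughout the paper, $\cP$ denotes the following family of eight problems:
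\begin{itemize}
\item \threefield{P_n}{conc}{\ast} without release times, where $\ast$ is one of $\sum C_j$, $L_{\max}$, $\sum T_j$, $WC_{\max}$, $\sum w_jC_j$, $WL_{\max}$ and $\sum w_jT_j$;
\item \threefield{P_n}{conc,r_j\geq 0}{C_{\max}}, the makespan problem with release times.
\end{itemize}
The \emph{plain makespan problem} \threefield{P_n}{conc}{C_{\max}} is not in $\cP$. It serves as a point of comparison.

\paragraph{Treewidth versus pathwidth:}
Jansen~\cite{Jansen97} solved \textsc{Chromatic Sum} in $O(n\log^{tw+1}n)$ time on graphs of fixed treewidth $tw$, using the fact that $O(tw\cdot\log n)$ colors suffice. Halld\'orsson and Kortsarz~\cite{HalldorssonK02} extended this approach to bounded processing times. Bodlaender, Hermelin and van Leeuwen~\cite{BHvL25} then classified the objectives above with treewidth as the parameter. For unit jobs they solve every problem in $\cP$ in $O^*((tw\cdot\log n+1)^{tw+1})$ time, where $O^*$ hides polynomial factors. They show that unbounded processing times lead to XALP-completeness, and so do release times with any of these objectives other than the makespan.

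For pathwidth they obtain the smaller bound $O^*(pw^{O(pw)})$, because greedy colorings then use only $O(pw)$ colors~\cite{DujmovicJW12}. This raises the question that we study:
\begin{quote}
\emph{Is the factor $\log n$ an artifact of the analysis, or are these scheduling problems harder for treewidth than for pathwidth?}
\end{quote}
The usual notation hides the answer, since $O^*((tw\cdot\log n)^{O(tw)})$ is itself $O^*(tw^{O(tw)})$. One has to look at the constant in the exponent. Tight lower bounds for treewidth are normally proved on graphs of small pathwidth~\cite{LokshtanovMS18}, and such a proof cannot distinguish the two parameters. The closest separation that we know is due to Belmonte \emph{et al.}~\cite{BelmonteKLMO22}. They use the same gap in the behavior of greedy colorings to show that \textsc{Grundy Coloring} is FPT for pathwidth and W[1]-hard for treewidth. Our problems are FPT for both.

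\paragraph{Optimal exponents:}
Let $\stw$ be the infimum of all $s$ such that CNF-SAT can be solved in $O^*(2^{sW})$ time, given a tree decomposition of width $W$ of the primal graph. Define $\spw$ in the same way with path decompositions. Then $0\leq\spw\leq\stw\leq 1$. The \emph{Primal Treewidth SETH} (tw-SETH) of Iwata and Yoshida~\cite{IwataY15} states that $\stw=1$. The stronger \emph{Primal Pathwidth SETH} (pw-SETH) of Lampis~\cite{Lampis25} states that $\spw=1$. The tw-SETH also follows from the $k$-SUM Hypothesis~\cite{LampisSUM}. The recently announced refutations of the ETH, and hence of the SETH, leave both hypotheses open; see~\cite{LampisV26}. We use neither the ETH nor the SETH.

Now let $\Pi$ be a scheduling problem and let $\alpha\geq 0$ be rational. Consider instances of $\Pi$ that come with an integer $t\geq 2$ and a tree decomposition of $G$ of width at most $t$, and that satisfy $p_j\leq t^{\alpha}$ for all $j$. Thus $\alpha=0$ is the case of unit jobs. Let $\etw(\Pi,\alpha)$ be the infimum of all $c$ such that these instances can be solved in $O^*(t^{ct})$ time. Define $\epw(\Pi,\alpha)$ in the same way with path decompositions.

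\subsection*{Our results}

We determine all these exponents in terms of $\stw$ and $\spw$, without any complexity assumption (Theorem~\ref{thm:main}). They are listed in Table~\ref{tab:results}.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c||c|c}
release times & objective & $\etw(\Pi,\alpha)$ & $\epw(\Pi,\alpha)$\\
\hline\hline
$r_j=0$ & $C_{\max}$ & $(1+\alpha)\,\stw$ & $(1+\alpha)\,\spw$\\
\hline\hline
$r_j=0$ & $\sum C_j$, $L_{\max}$, $\sum T_j$ & $(2+\alpha)\,\stw$ & $(1+\alpha)\,\spw$\\
\hline
$r_j=0$ & $WC_{\max}$, $\sum w_jC_j$, $WL_{\max}$, $\sum w_jT_j$ & $(2+\alpha)\,\stw$ & $(1+\alpha)\,\spw$\\
\hline
$r_j\geq 0$ & $C_{\max}$ & $(2+\alpha)\,\stw$ & $(1+\alpha)\,\spw$
\end{tabular}
\end{center}
\caption{The optimal constant $c$ in the running time $O^*(t^{ct})$, for a given tree or path decomposition of width at most $t$ and processing times at most $t^\alpha$. Under the pw-SETH, $\stw=\spw=1$. The top right entry for $\alpha=0$ is essentially due to Lampis~\cite{Lampis25}.}
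\label{tab:results}
\end{table}

For unit jobs, the treewidth exponent of every problem in $\cP$ is at least twice its pathwidth exponent, and exactly twice the treewidth exponent of \textsc{Chromatic Number}. For example, \textsc{Chromatic Sum} is solvable in $O^*(pw^{(1+o(1))pw})$ time on a given path decomposition, but it has an $O^*(tw^{(2-\varepsilon)tw})$-time algorithm on tree decompositions, for some $\varepsilon>0$, if and only if the tw-SETH fails. A strict gap between the two exponents needs only $\stw>0$. This is a mild assumption: $k$-\textsc{Clique} has a polynomial-size CNF encoding with $k\lceil\log n\rceil$ variables, so $\stw=0$ would solve it in $O^*(n^{\delta k})$ time for every $\delta>0$.

The lower bounds require small gadgets of small treewidth that force a job to be late. Kubicka and Schwenk~\cite{KubickaS89} constructed trees whose minimum sum colorings use $\Omega(\log n)$ colors, and trees of this kind for $L_{\max}$ and $WC_{\max}$ appear in~\cite{BHvL25}. Erd\H{o}s, Kubicka and Schwenk~\cite{ErdosKS90} constructed graphs of any chromatic number that need many additional colors. We need the \emph{product} of the treewidth and the logarithm. For all $k$ and $m$, we give a chordal graph of treewidth below $4k$ with fewer than $k3^m$ vertices whose minimum sum colorings all use $km$ colors (Theorem~\ref{thm:long}). Hence the bound $O(tw\cdot\log n)$ is tight in both factors at once. In particular, almost $tw^2$ colors can be brought into play with $2^{O(tw)}$ jobs, and this overhead is negligible next to $tw^{tw}$.

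Finally, we show that the logarithm need not appear in the dependence on $n$. With processing times at most $p$, every problem in $\cP$ is solvable in $(2p\cdot tw)^{O(tw)}\cdot n$ time (Theorem~\ref{thm:linear}). For fixed $tw$ and $p$ this removes the polylogarithmic factors from the algorithms of~\cite{BHvL25,HalldorssonK02,Jansen97}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary. For treewidth, pathwidth and nice decompositions we refer to~\cite{CyganFKLMPPS15}. \emph{Slot} $\tau$ is the time interval $[\tau-1,\tau)$. As in~\cite{BHvL25}, numbers are encoded in unary. The input length $|I|$ includes any given decomposition. In reductions we use decision versions, with a threshold $K$ on the objective.

\paragraph{Regular problems and minimal schedules:}
We call a problem without release times \emph{regular} if its objective is $\sum_j f_j(C_j)$ or $\max_j f_j(C_j)$ for non-decreasing functions $f_j$. The makespan problem with release times becomes regular when time is reversed, as in~\cite{BHvL25}. Indeed, the substitution $C'_j=K-C_j+p_j$ preserves disjointness of intervals, and it turns $r_j+p_j\leq C_j\leq K$ into $p_j\leq C'_j\leq K-r_j$. So this problem is equivalent to minimizing $\max_j(C_j+r_j)$ without release times. We always treat it in that form, which makes all problems in $\cP$ regular.

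Following~\cite{BHvL25}, a feasible schedule is \emph{minimal} if no single job can be moved to an earlier time while keeping feasibility. Making such moves for as long as possible shows that every regular problem has an optimal schedule that is minimal.

\paragraph{Greedy colorings:}
A proper coloring with positive integers is \emph{greedy} if every vertex has a neighbor of each color smaller than its own.

\begin{lemma}[\cite{DujmovicJW12}]
\label{lem:DJW}
Every greedy coloring of a graph of pathwidth at most $t$ uses at most $8(t+1)$ colors.
\end{lemma}

\paragraph{Attaching gadgets:}
All our constructions control the width in the same way.

\begin{lemma}
\label{lem:attach}
Let $H$ be a graph with a tree decomposition of width $t$. Add pairwise disjoint and non-adjacent graphs $D_1,D_2,\ldots$, each with a tree decomposition of width at most $a$, such that the neighbors of each $D_i$ in $H$ lie in one bag. Then we obtain in polynomial time a tree decomposition of the new graph of width at most $t+a+1$. It is a path decomposition if all the given decompositions are.
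\end{lemma}

\begin{proof}
Let $X$ be a bag of $H$ containing the neighbors of $D_i$. Add $X$ to all bags of $D_i$, and link the resulting tree to the node of $X$. In the case of paths, duplicate $X$ and insert the resulting path between the two copies. \qed
\end{proof}

We also use the following inequality, valid for real $x\geq 0$ and $a\geq 1$:
\begin{equation}
\label{eq:power}
x^a\leq (3a)^a\cdot 2^{x/4}.
\end{equation}
It holds because the maximum of $x^a2^{-x/4}$ is $(4a/(e\ln 2))^a$.

\section{Upper Bounds}
\label{sec:upper}

In this section $G$ has treewidth at most $t$, where $t\geq 1$, and all processing times are at most $p$.

\subsection{Completion times in minimal schedules}

Minimal schedules have makespan $O(pt\log n)$~\cite{BHvL25}. We need a version of this fact that bounds each job separately. The argument follows the analysis of first-fit coloring on degenerate graphs~\cite{Irani94}, with the layering of Barenboim and Elkin~\cite{BarenboimE10}.

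Let $J_1$ be the set of all jobs, and let $J_{i+1}$ be the set of jobs in $J_i$ with at least $4t$ neighbors in $J_i$. The graph $G[J_i]$ has at most $t|J_i|$ edges, so $|J_{i+1}|\leq|J_i|/2$ and $|J_i|\leq 2^{1-i}n$. The \emph{level} $\lambda(j)$ of job $j$ is the largest $i$ with $j\in J_i$. All levels are at most $\log n+1$, and they can be computed in $O(tn)$ time. Put $B=8pt$.

\begin{lemma}
\label{lem:levels}
Every minimal schedule satisfies $C_j\leq B\lambda(j)$ for all jobs $j$.
\end{lemma}

\begin{proof}
We use induction on $i=\lambda(j)$. The neighbors of $j$ of smaller level, if any, complete by time $B(i-1)$. There are at most $4t-1$ other neighbors, and each of them rules out at most $2p-1$ integer start times for $j$. So some start time between $B(i-1)$ and $B(i-1)+(4t-1)(2p-1)$ is feasible for $j$. By minimality, $C_j\leq B(i-1)+(4t-1)(2p-1)+p\leq Bi$. \qed
\end{proof}

\begin{lemma}
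\label{lem:pathbound}
If $G$ has pathwidth at most $t$, then every minimal schedule has makespan at most $16p(t+1)$.
\end{lemma}

\begin{proof}
Let $U_i$ be the set of jobs $j$ with $2p(i-1)<C_j\leq 2pi$. Take $j\in U_{i'}$ and $1\leq i<i'$. By minimality, $j$ cannot be moved to start at time $2p(i-1)$. So some neighbor $u$ of $j$ is processed during part of $[2p(i-1),2p(i-1)+p_j)$, and then $u\in U_i$. For every $i$, contract each connected component of $G[U_i]$ to a single vertex of color $i$. The result is a greedy coloring of a minor of $G$. Taking minors does not increase pathwidth, so Lemma~\ref{lem:DJW} gives $U_i=\emptyset$ for $i>8(t+1)$. \qed
\end{proof}

\subsection{Reduction to satisfiability}

Together with the dynamic program of~\cite{BHvL25}, these bounds give the exponents $2+\alpha$ and $1+\alpha$. To obtain the factors $\stw$ and $\spw$, we write the dynamic program as a formula, in the manner of~\cite{IwataY15,Lampis25}.

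\begin{lemma}
\label{lem:toSAT}
Let $I$ be an instance of the plain makespan problem or of a problem in $\cP$, with a tree (path) decomposition of width at most $t$. Let $q\leq|I|^{O(1)}$ be a given bound on the makespan of some optimal schedule. Then we can construct in polynomial time an equivalent CNF formula with a tree (path) decomposition of width $(t+1)\lceil\log q\rceil+O(\log|I|)$.
\end{lemma}

\begin{proof}
Make the decomposition nice, with an empty root bag. Represent each $C_j-1$ by $\lceil\log q\rceil$ bits. Require that $p_j\leq C_j\leq q$ and that adjacent jobs do not overlap. For a maximum objective, require $f_j(C_j)\leq K$ for every $j$.

For a sum objective, the costs $f_j(C_j)$ are nonnegative integers bounded by $|I|^{O(1)}$. Give each node a counter of $O(\log|I|)$ bits. Require it to equal the sum of the counters of its children, plus $f_j(C_j)$ if the node forgets $j$. Require the counter of the root to be at most $K$.

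The new bag of a node contains its counter, the counters of its at most two children, and the bits of the jobs in its old bag. At a forget node we use the old bag of the child instead. Each requirement involves $O(\log|I|)$ bits from one bag, so it has a CNF of polynomial size on these bits. \qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For every rational $\alpha\geq 0$, each exponent in Table~\ref{tab:results} is at most the value listed there.
\end{theorem}

\begin{proof}
An $O^*(2^{sW})$-time algorithm for SAT and Lemma~\ref{lem:toSAT} give running time $O^*((2q)^{s(t+1)})$. For the plain makespan problem take $q=p(t+1)$, as $G$ is $(t+1)$-colorable. For path decompositions take $q=16p(t+1)$, by Lemma~\ref{lem:pathbound}. Since $p\leq t^\alpha$, in both cases $(2q)^{t+1}\leq t^{(1+\alpha+o(1))t}$.

For a problem in $\cP$ on a tree decomposition, take $q=8pt(\lfloor\log n\rfloor+1)$, by Lemma~\ref{lem:levels}. Inequality~\eqref{eq:power} gives $(\log n+1)^{t+1}\leq(3t+3)^{t+1}\cdot 2n$. Hence $(2q)^{t+1}\leq t^{(2+\alpha+o(1))t}\cdot n$. Now let $s$ tend to $\stw$ or $\spw$ from above. \qed
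\end{proof}

\subsection{Linear time}

By Lemma~\ref{lem:levels}, few jobs need a large range of completion times. These few jobs may still occur in every bag. We therefore record the completion time of a job only up to the point where it can affect the jobs further down in the decomposition. This pays off once the decomposition is balanced. The next lemma is the tree contraction argument of~\cite{BodlaenderH98,MillerR85}, with the counts that we need made explicit.

\begin{lemma}
\label{lem:balance}
Given a tree decomposition of width $t$ with $N$ nodes and maximum degree three, we can compute in $t^{O(1)}N$ time a rooted tree decomposition of width at most $3t+2$ whose nodes have positive integer ranks, such that:
\begin{itemize}
\item every node has larger rank than its children;
\item at most $(3/4)^{h-1}N$ nodes have rank $h$, and each has at most $3h$ children.
\end{itemize}
\end{lemma}

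\begin{proof}
Let $T$ be the given tree. In a tree of maximum degree three, at least half of the nodes have degree at most two. As trees are bipartite, there is an independent set of such nodes containing at least a quarter of all nodes. In each round, remove such a set, and join the two neighbors of every removed node of degree two. What remains is again a tree of maximum degree three. The last round removes a single node, which becomes the root. The rank of a node $x$ is the round in which it is removed, and $N_x$ is its set of neighbors at that time. The parent of $x$ is the member of $N_x$ of least rank.

If $N_x$ has two members, they stay adjacent until one of them is removed. So they have different ranks, and $N_x\subseteq\{y\}\cup N_y$ for the parent $y$ of $x$. Thus the sets $\{x\}\cup N_x$ form a tree decomposition of $T$. Replace each node of $T$ in these sets by its bag. The nodes of $T$ whose bags contain a given job form a connected subgraph of $T$, so the new bags containing that job form a subtree. We have obtained a tree decomposition of $G$ of width at most $3t+2$.

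At most $(3/4)^{h-1}N$ nodes are present in round $h$, and a node acquires at most three children per round. The claimed bounds follow. \qed
\end{proof}

\begin{theorem}
\label{thm:linear}
Every regular problem with processing times at most $p$, on a conflict graph of treewidth $tw\geq 1$, is solvable in $(2p\cdot tw)^{O(tw)}\cdot n$ time. Here arithmetic operations and evaluations of the functions $f_j$ count as single steps.
\end{theorem}

\begin{proof}
We treat sums. For a maximum objective, replace sums of costs by maxima.

Korhonen's algorithm~\cite{Korhonen21} finds a tree decomposition of width $t\leq 2tw+1$ in $2^{O(tw)}n$ time. Make it nice, so that it has maximum degree three and at most $N$ nodes, where $n\leq N=O(tn)$. Apply Lemma~\ref{lem:balance}, and write $Y_x$ for the bag of node $x$. Let $F_x$ be the set of jobs whose topmost bag is $Y_x$, and let $S_x=Y_x\setminus F_x$. Let $U_x$ be the union of the sets $F_y$ over the subtree of $x$. All neighbors of $U_x$ outside $U_x$ lie in $S_x$. Let $\mu(x)$ be the largest level of a job in $U_x$, with $\mu(x)=1$ if $U_x$ is empty, and put $q_x=B\mu(x)+p$.

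For an assignment $C$ of positive integers to $S_x$, let $DP_x[C]$ be the minimum of $\sum_{j\in U_x}f_j(C_j)$ over all extensions of $C$ to $U_x$ such that
\begin{itemize}
\item $p_j\leq C_j\leq B\lambda(j)$ for all $j\in U_x$, and
\item no two adjacent jobs overlap if at least one of them is in $U_x$.
\end{itemize}
The value is $\infty$ if no such extension exists. By Lemma~\ref{lem:levels}, the single value at the root is the optimum.

A job of $S_x$ that completes at time $q_x$ or later starts at time $B\mu(x)$ or later, so it overlaps no job of $U_x$. Hence $DP_x[C]=DP_x[\min\{C,q_x\}]$, where the minimum is taken pointwise. It thus suffices to store the entries with all completion times in $\{1,\ldots,q_x\}$.

The set $U_x$ is the disjoint union of $F_x$ and the sets $U_y$ for the children $y$ of $x$. The sets $U_y$ are pairwise non-adjacent, and $S_y\subseteq Y_x$. An edge that meets $U_x$ but none of the sets $U_y$ joins $F_x$ to $Y_x$. Therefore
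\[
DP_x[C]=\min_{C'}\Big(\sum_{j\in F_x}f_j(C'_j)+\sum_{y\text{ child of }x}DP_y\big[\min\{C'|_{S_y},q_y\}\big]\Big),
\]
where $C'$ ranges over the extensions of $C$ to $F_x$ that satisfy $p_j\leq C'_j\leq B\lambda(j)$ on $F_x$ and respect all edges between $F_x$ and $Y_x$. These edges can be listed in advance: an edge belongs to whichever of the topmost nodes of its two ends has the smaller rank. So a node of rank $h$ with $\mu(x)=i$ takes $t^{O(1)}h\,(2Bi)^{3t+3}$ time.

It remains to count such nodes. No node is an ancestor of another node of the same rank, so nodes of the same rank have disjoint sets $U_x$. For $i\geq 2$, at most $|J_i|\leq 2^{1-i}N$ of them have $\mu(x)=i$. For $i=1$ this bound is trivial. Hence the number of nodes of rank $h$ with $\mu(x)=i$ is at most
\[
N\cdot\min\{(3/4)^{h-1},2^{1-i}\}\leq N\,(3/4)^{(h-1)/2}\,2^{(1-i)/2}.
\]
The total time is at most
\[
t^{O(1)}N(2B)^{3t+3}\cdot\sum_{h\geq 1}h\,(3/4)^{(h-1)/2}\cdot\sum_{i\geq 1}i^{3t+3}\,2^{(1-i)/2}.
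\]
The first sum is a constant. The second is $O((9t+9)^{3t+3})$ by~\eqref{eq:power}. This gives the stated time, and an optimal schedule is recovered by tracing the choices from the root. \qed
\end{proof}

\section{Long Optimal Schedules}
\label{sec:long}

We now construct instances of \threefield{P_n}{conc}{\sum C_j} in which a prescribed job is late in every optimal schedule. Fix positive integers $k$ and $p$, and put $\ell=kp$. In this section, \emph{optimal} always refers to $\sum C_j$.

\subsection{Stacked triangulations}

For $m\geq 1$, define a graph $A_m$ as follows. Start with a triangle in the plane. For $i=m,m-1,\ldots,1$, place a new vertex in every bounded face and join it to the three corners of that face. The vertices placed in this round form the \emph{layer} $V_i$. Finally, delete the three initial vertices. Each layer is an independent set, and $|V_i|=3^{m-i}$. The single vertex of $V_m$ is the \emph{top} vertex.

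For $v\in V_i$, let $X_v$ consist of $v$ and its neighbors in layers of larger index. This is a clique with at most four vertices. If $i<m$ and $u\in V_{i+1}$ is the vertex whose insertion created the face of $v$, then $X_v\setminus\{v\}\subseteq X_u$. Linking $X_v$ to $X_u$ therefore gives a tree decomposition of $A_m$ whose bags are cliques. A newly placed vertex lies on three faces, and every later round doubles this number. Hence, for $h\geq 1$,
\begin{equation}
\label{eq:count}
\text{each $u\in V_{i+h}$ lies in $X_v$ for exactly $3\cdot 2^{h-1}$ vertices $v\in V_i$.}
\end{equation}

We certify optimality by Lagrange multipliers. Let $\delta_m=0$ and $\delta_i=(1+\delta_{i+1})/3$ for $i<m$. Then $0=\delta_m<\delta_{m-1}<\cdots<\delta_1<1/2$. Put $y_v=i+\delta_i$ for $v\in V_i$. For an independent set $S$ of $A_m$, define the affine function
\[
\Phi_S(x)=\sum_{v\in S}(y_v-x).
\]

\begin{lemma}
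\label{lem:envelope}
For every independent set $S$ of $A_m$, every $i\in\{1,\ldots,m\}$ and every $x\in[i-1,i]$, we have $\Phi_S(x)\leq\Phi_{V_i}(x)$.
\end{lemma}

\begin{proof}
Fix $i$. We claim that every vertex $u$ satisfies
\[
y_u-i\leq\delta_i\cdot|\{v\in V_i: u\in X_v\}|.
\]
If $u$ is in a layer of index below $i$, the left side is negative. If $u\in V_i$, both sides equal $\delta_i$. If $u\in V_{i+h}$ with $h\geq 1$, then
\[
y_u-i=h+\delta_{i+h}\leq 2^{h-1}(1+\delta_{i+1})=3\cdot 2^{h-1}\delta_i,
\]
and the claim follows from~\eqref{eq:count}.

Sum the claim over $u\in S$. Each clique $X_v$ contains at most one vertex of $S$, so
\[
\Phi_S(i)\leq\delta_i|V_i|=\Phi_{V_i}(i).
\]
For $i<m$ we also have $\Phi_{V_{i+1}}(i)=(1+\delta_{i+1})|V_i|/3=\delta_i|V_i|$, and so $\Phi_S(i)\leq\Phi_{V_{i+1}}(i)$.

For $i\geq 2$, the affine function $\Phi_{V_i}-\Phi_S$ is thus nonnegative at both ends of $[i-1,i]$, and hence on the whole interval. For $i=1$, the cliques $X_v$ with $v\in V_1$ cover $A_m$ by~\eqref{eq:count}, so $|S|\leq|V_1|$. Therefore $\Phi_S(x)=\Phi_S(1)+(1-x)|S|\leq\Phi_{V_1}(x)$ for $x\leq 1$. \qed
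\end{proof}

Let $A_m^k$ be the instance obtained from $A_m$ by replacing each vertex $v$ with a clique $Q_v$ of $k$ jobs of processing time $p$, and each edge $uv$ with all edges between $Q_u$ and $Q_v$. Its \emph{layered schedule} processes the jobs of $Q_v$, for $v\in V_i$, one after another in $[(i-1)\ell,i\ell)$. This schedule is feasible.

\begin{lemma}
\label{lem:layered}
The layered schedule of $A_m^k$ is optimal. Every optimal schedule has makespan $m\ell$, and in it the clique of the top vertex occupies exactly $[(m-1)\ell,m\ell)$.
\end{lemma}

\begin{proof}
Consider any feasible schedule. Let $S_\tau$ be the set of vertices $v$ such that a job of $Q_v$ is processed in slot $\tau$, and let $x_\tau=(\tau-\frac12)/\ell$. Each $S_\tau$ is independent, and each vertex belongs to exactly $\ell$ of these sets. The values $x_\tau$ of the $p$ slots used by job $j$ add up to $(C_j-p/2)/k$. Therefore
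\begin{equation}
\label{eq:lagrange}
\sum_{\tau\geq 1}\Phi_{S_\tau}(x_\tau)=\ell\sum_v y_v-\frac1k\sum_j\Big(C_j-\frac p2\Big).
\end{equation}
So a schedule is optimal exactly when it maximizes the left side of~\eqref{eq:lagrange}.

The layered schedule maximizes every term of that sum over all independent sets. For $\tau\leq m\ell$ this is Lemma~\ref{lem:envelope}. For $\tau>m\ell$ we have $x_\tau>m\geq y_v$ for all $v$, so the empty set is the unique maximizer. Hence the layered schedule is optimal, and every optimal schedule maximizes every term. In particular, an optimal schedule processes nothing after time $m\ell$.

Take an optimal schedule and a slot $\tau$ with $(m-1)\ell<\tau\leq m\ell$. The affine function $\Phi_{V_m}-\Phi_{S_\tau}$ is nonnegative on $[m-1,m]$ and vanishes at the interior point $x_\tau$. So it is identically zero, that is, $\Phi_{S_\tau}(x)=m-x$. Thus $S_\tau$ consists of a single vertex $v$ with $y_v=m$, which must be the top vertex. This accounts for all $\ell$ slots used by its clique. \qed
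\end{proof}

The graph of $A_m^k$ has a tree decomposition whose bags are cliques of size at most $4k$. We conclude:

\begin{theorem}
\label{thm:long}
For all $k,m,p\geq 1$ there is an instance of \threefield{P_n}{conc,p_j=p}{\sum C_j} with $n=k(3^m-1)/2$ jobs and a chordal conflict graph of treewidth at most $4k-1$, in which every optimal schedule has makespan $pkm=pk\log_3(2n/k+1)$. For $n\geq k^2$ this is $\Omega(p\cdot tw\cdot\log n)$.
\end{theorem}

\subsection{Pinning a job}

\begin{definition}
A \emph{block} for an interval $[a,a')$ is an instance together with a clique, its \emph{head}, and an optimal schedule $C^*$ of makespan $a'$, such that in every optimal schedule the head occupies exactly $[a,a')$. A \emph{$c$-pin} is a block for $[c-1,c)$ in which all jobs outside the head complete by time $c-1$ in $C^*$. The head of a pin is a single unit job, its \emph{tip}.
\end{definition}

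By Lemma~\ref{lem:layered}, $A_i^k$ is a block for $[(i-1)\ell,i\ell)$. To reach other intervals we attach many copies of the same gadget, a device also used in~\cite{BHvL25,KubickaS89}. Suppose that we have blocks whose intervals partition $[0,a)$, and a new clique $Q$ of total processing time $a'-a>0$. If $a=0$, there are no blocks. To \emph{stack} $Q$ on the blocks, take $|Q|a'+1$ copies of each block, and join every job of $Q$ to every job in the head of every copy.

\begin{lemma}
\label{lem:stack}
Stacking gives a block for $[a,a')$ with head $Q$. In its schedule $C^*$, all jobs outside $Q$ complete by time $a$.
\end{lemma}

\begin{proof}
Let $C^*$ use the given optimal schedule in each copy, and process $Q$ in $[a,a')$ in non-decreasing order of processing times. This schedule is feasible. Its value is $Z+z$, where $Z$ is the sum of the optimal values of all copies, and $z\leq|Q|a'$ is the contribution of $Q$.

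Take any optimal schedule. A copy that is not scheduled optimally exceeds its optimal value by at least one. So at most $|Q|a'$ copies are not scheduled optimally, and each block has a copy that is. The heads of these copies cover $[0,a)$, so no job of $Q$ starts before time $a$. By the shortest-processing-time rule for a single machine, $Q$ contributes at least $z$, and equality requires that $Q$ is processed from time $a$ without idle time. The copies contribute at least $Z$. Hence $C^*$ is optimal, and $Q$ occupies $[a,a')$ in every optimal schedule. \qed
\end{proof}

\begin{lemma}
\label{lem:pin}
Let $c\geq 1$ and $m=\lfloor(c-1)/\ell\rfloor$. There is a $c$-pin with $O(k^2c^23^m)$ jobs, processing times at most $p$, and a tree decomposition of width at most $5k$. If $c\leq\ell$, this is a path decomposition. The pin, its schedule $C^*$ and the decomposition can be computed in time polynomial in $k$, $p$, $c$ and $3^m$.
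\end{lemma}

\begin{proof}
The blocks $A_1^k,\ldots,A_m^k$ cover $[0,m\ell)$ and have at most $k3^m$ jobs in total. If $c-1>m\ell$, split the remainder $c-1-m\ell<kp$ into at most $k$ processing times, each at most $p$. Stacking a clique of such jobs on $A_1^k,\ldots,A_m^k$ gives a block for $[m\ell,c-1)$ with $O(k^2c\,3^m)$ jobs. We now have blocks whose intervals partition $[0,c-1)$. Stack one unit job on them. By Lemma~\ref{lem:stack} the result is a $c$-pin, and it has $O(k^2c^23^m)$ jobs.

To decompose a stacked instance, add $Q$ to all bags of all copies and link their decompositions in a row. If there are no copies, use the single bag $Q$. This operation preserves path decompositions. The final bags have at most $4k+k+1$ jobs. If $c\leq\ell$, then $m=0$ and no $A_i^k$ is used, so we obtain a path decomposition. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We reduce SAT to our scheduling problems through \textsc{List Coloring}. An instance $(H,\Lambda)$ of that problem is a graph $H$ with a list $\Lambda(v)\subseteq\{1,\ldots,q\}$ for each vertex. A solution is a proper coloring that gives every vertex a color from its list.

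The first step uses known techniques. Packing variables into groups along a decomposition is done in~\cite{Lampis25}, and the path gadget is a variant of one in~\cite{LokshtanovMS18}. We include a proof because we need it for tree decompositions and a growing number of colors.

\begin{lemma}
\label{lem:list}
Let $\varphi$ be a CNF formula with a tree (path) decomposition of width $W$, and let $b\geq 1$ be an integer. In $O^*(2^{O(b)})$ time we can construct an equivalent \textsc{List Coloring} instance with $q=2^b+2$ colors and a tree (path) decomposition of width at most $\lceil W/b\rceil+5$.
\end{lemma}

\begin{proof}
We may assume that no clause is empty. Split long clauses into clauses of size three in the standard way. The new variables of one clause form a path in the primal graph, and their other neighbors lie in one bag. By Lemma~\ref{lem:attach}, the bags now have at most $W+3$ variables.

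Let $g=\lceil(W+3)/b\rceil$. Going through the bags from a root, give each variable a position in $\{1,\ldots,g\}\times\{1,\ldots,b\}$ so that variables in a common bag have different positions. For each node $x$ create vertices $z_{x,1},\ldots,z_{x,g}$ with list $\{1,\ldots,2^b\}$, and read their colors as strings of $b$ bits. A variable in the bag of $x$ with position $(i,h)$ is represented at $x$ by bit $h$ of $z_{x,i}$. Impose two kinds of constraints:
\begin{itemize}
\item For adjacent nodes $x,y$ and each $i$, the vertices $z_{x,i}$ and $z_{y,i}$ agree on all bits that represent a variable lying in both bags.
\item Each clause is satisfied at one chosen node whose bag contains its variables.
\end{itemize}
The bags containing a variable form a subtree, so the constraints can be met if and only if $\varphi$ is satisfiable. Give node $x$ the bag $\{z_{x,1},\ldots,z_{x,g}\}$. Subdivide each edge $xy$ with the bags $\{z_{y,1},\ldots,z_{y,i},z_{x,i},\ldots,z_{x,g}\}$ for $i=1,\ldots,g$, in this order from $x$ to $y$. This decomposition has width $g$, and every constraint involves at most three vertices of one bag.

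We enforce a constraint by forbidding each of the at most $2^{3b}$ tuples that violate it. Let $\bot$ and $\top$ be the two remaining colors. To forbid the colors $(c_1,\ldots,c_a)$ on vertices $(z_1,\ldots,z_a)$, add a path $u_0,u_1,\ldots,u_{a+1}$. For $1\leq i\leq a$, join $u_i$ to $z_i$ and give it the list $\{c_i,\bot,\top\}$. Give $u_0$ the list $\{\bot\}$. Give $u_{a+1}$ the list $\{\bot\}$ if $a$ is even, and $\{\top\}$ otherwise.

If every $z_i$ has color $c_i$, the path must alternate between $\bot$ and $\top$, which its end lists prevent. If some $z_i$ has another color, give $u_i$ the color $c_i$ and color the two remaining subpaths alternately from their ends. So exactly the given tuple is forbidden. By Lemma~\ref{lem:attach}, the final width is at most $g+2\leq\lceil W/b\rceil+5$. \qed
\end{proof}

In the next three subsections we are given an instance $(H,\Lambda)$ with $q$ colors, a decomposition of $H$, and positive integers $k$ and $p$. Each construction starts with one unit job for every vertex of $H$, with $H$ as the conflict graph. All pins are those of Lemma~\ref{lem:pin}.

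\subsection{Total completion time}

To \emph{attach} a pin to a job $v$, add a new copy of the pin and join its tip to $v$. For every $v\in V(H)$ and $c\in\{1,\ldots,q\}$, we attach to $v$:
\begin{itemize}
\item $q-c$ copies of the $c$-pin if $c\in\Lambda(v)$;
\item $q-c+1$ copies of the $c$-pin if $c\notin\Lambda(v)$.
\end{itemize}
These multiplicities make all allowed colors equally expensive, so that no pins are needed for times after $q$. Let $Z$ be the sum of the optimal values of all attached pins, and set $K=Z+q|V(H)|$.

\begin{lemma}
\label{lem:sum}
There is a feasible schedule with $\sum C_j\leq K$ if and only if $(H,\Lambda)$ has a solution.
\end{lemma}

\begin{proof}
Given a solution, let each $v\in V(H)$ complete at the time given by its color, and schedule every pin by its $C^*$. If $v$ has color $c$, move the tips of its $q-c$ attached $c$-pins from slot $c$ to slot $c+1$. The other jobs of these pins complete by time $c-1$, so the result is feasible. Each $v$ adds $c+(q-c)=q$ to $Z$, and the total is $K$.

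Conversely, take a feasible schedule. The \emph{excess} of a pin is its total completion time minus its optimal value, and it is a nonnegative integer. Charge to each $v\in V(H)$ the time $C_v$ plus the excesses of the pins attached to $v$. The value of the schedule is $Z$ plus the sum of the charges. If $C_v>q$, the charge of $v$ exceeds $q$. If $C_v=c\leq q$, then no $c$-pin attached to $v$ has its tip in slot $c$, so each has excess at least one. The charge of $v$ is then at least $q$, and at least $q+1$ if $c\notin\Lambda(v)$. A value of at most $K$ therefore forces $C_v\in\Lambda(v)$ for all $v$. By feasibility, these completion times are a proper coloring of $H$. \qed
\end{proof}

Taking unit weights and zero due dates, the same construction handles $\sum w_jC_j$, $\sum T_j$ and $\sum w_jT_j$.

\subsection{Due dates, weights and release times}

For the other problems in $\cP$, attach to each $v\in V(H)$ one $c$-pin for every $c\in\{1,\ldots,q\}\setminus\Lambda(v)$. Set $d_v=q$ for $v\in V(H)$, and $d_j=C^*_j$ for every job $j$ of a pin. All due dates lie in $\{1,\ldots,q\}$.

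\begin{lemma}
\label{lem:due}
There is a feasible schedule with $C_j\leq d_j$ for all $j$ if and only if $(H,\Lambda)$ has a solution.
\end{lemma}

\begin{proof}
Since $C^*$ minimizes the total completion time of a pin, it is the only feasible schedule of that pin with $C_j\leq C^*_j$ for all its jobs. So the pins attached to $v$ exclude exactly the slots in $\{1,\ldots,q\}\setminus\Lambda(v)$, and the due date of $v$ excludes all later slots. \qed
\end{proof}

The condition of Lemma~\ref{lem:due} says that $L_{\max}\leq 0$, which also covers $WL_{\max}$. With $r_j=q-d_j$ it says that $\max_j(C_j+r_j)\leq q$, which is the reversed form of the makespan problem with release times. For $WC_{\max}$, put $w_j=\lfloor q^2/d_j\rfloor\geq q$. Then $w_jd_j\leq q^2$ and $w_j(d_j+1)>q^2-d_j+q\geq q^2$. So the condition is equivalent to $WC_{\max}\leq q^2$.

\subsection{The plain makespan objective}

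Here we assume $q\leq\ell=kp$ and set $K=\ell$. We cut time into $k$ periods, and in each period we use a variant of the delimiter gadget of~\cite{BHvL25}.

Add pairwise conflicting jobs $R_1,\ldots,R_k$ of processing time $p$. In a schedule of makespan at most $\ell$ they partition $[0,\ell)$. Call the interval of $R_i$ \emph{period} $i$. We \emph{confine} a job to period $i$ by joining it to all $R_{i'}$ with $i'\neq i$. For each $i$ we use the following jobs, all confined to period $i$.
\begin{itemize}
\item If $p\geq 2$, add two conflicting jobs $a_i$ and $a'_i$ of processing times $1$ and $p-1$. Then $a_i$ lies at one end of the period. Name the slots of the period $(i,1),\ldots,(i,p)$, starting from that end. If $p=1$, name the only slot $(i,1)$.
\item An \emph{$h$-cut}, for $1\leq h<p$, is a pair of conflicting jobs of processing times $h$ and $p-h$, the second of which conflicts with $a_i$. The pair fills the period. So the first job occupies $(i,1),\ldots,(i,h)$, and the second occupies the rest.
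\item An \emph{$(i,h)$-marker} is a unit job that conflicts with the first job of a new $(h-1)$-cut if $h>1$, and with the second job of a new $h$-cut if $h<p$. It is forced into slot $(i,h)$.
\end{itemize}
Identify the colors $1,\ldots,\ell$ with the pairs $(i,h)$. Join each $v\in V(H)$ to a new marker for every color in $\{1,\ldots,\ell\}\setminus\Lambda(v)$.

\begin{lemma}
\label{lem:makespan}
There is a feasible schedule with $C_{\max}\leq\ell$ if and only if $(H,\Lambda)$ has a solution.
\end{lemma}

\begin{proof}
Given such a schedule, color each $v\in V(H)$ by the name of its slot. This coloring is proper, and the markers ensure that it respects the lists. Conversely, process $R_1,\ldots,R_k$ in this order, with each $a_i$ in the first slot of its period. Put all other added jobs in the positions described above, and put each $v\in V(H)$ in the slot named by its color. This schedule is feasible. \qed
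\end{proof}

For the decomposition, add the at most $3k$ jobs $R_i,a_i,a'_i$ to all bags. A marker and its cuts form a path. By Lemma~\ref{lem:attach}, the width grows by at most $3k+2\leq 5k+1$ in total, and path decompositions are preserved.

\subsection{The exponents}

\begin{theorem}
\label{thm:main}
Let $\alpha\geq 0$ be rational. For every $\Pi\in\cP$,
\[
\etw(\Pi,\alpha)=(2+\alpha)\,\stw\qquad\text{and}\qquad\epw(\Pi,\alpha)=(1+\alpha)\,\spw.
\]
For the plain makespan problem, the two exponents are $(1+\alpha)\,\stw$ and $(1+\alpha)\,\spw$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, fix a problem and a type of decomposition. Let $\theta=2$ for a problem in $\cP$ on tree decompositions, and $\theta=1$ in all other cases. Suppose that the problem can be solved in $t^{ct}|I|^{O(1)}$ time when $p_j\leq t^\alpha$.

Let $\varphi$ be a CNF formula with a decomposition of the same type and of width $W$. We may assume that $W$ exceeds any fixed constant, since otherwise dynamic programming decides $\varphi$ in polynomial time. Set
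\[
k=\big\lfloor W/\lceil\log W\rceil^2\big\rfloor,\qquad p=\lfloor k^\alpha\rfloor,\qquad b=\lfloor\log(k^\theta p)\rfloor-1.
\]
Then $b=(\theta+\alpha+o(1))\log W$, and $q=2^b+2$ is at most $k^\theta p$. Apply Lemma~\ref{lem:list}, followed by the construction of Lemma~\ref{lem:sum}, \ref{lem:due} or~\ref{lem:makespan} that fits the problem. This gives a scheduling instance equivalent to $\varphi$.

By Lemmas~\ref{lem:attach} and~\ref{lem:pin}, or by the remark after Lemma~\ref{lem:makespan}, we obtain a decomposition of width at most
\[
t=\lceil W/b\rceil+5k+6=(1+o(1))\,\frac{W}{(\theta+\alpha)\log W}.
\]
If $\theta=1$, then $q\leq kp$. So in that case the makespan construction applies, and all constructions preserve path decompositions. Since $k\leq t$, all processing times are at most $t^\alpha$.

Every pin that we use has $m\leq q/(kp)\leq k$, and $q$ is polynomial in $W$. Hence the instance, with its numbers in unary, is constructed in $2^{O(k)}|\varphi|^{O(1)}=2^{o(W)}|\varphi|^{O(1)}$ time. Moreover, $t\log t\leq(1+o(1))W/(\theta+\alpha)$. The assumed algorithm therefore decides $\varphi$ in time
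\[
2^{(c/(\theta+\alpha)+o(1))W}\cdot|\varphi|^{O(1)}.
\]
It follows that $c\geq(\theta+\alpha)\stw$ for tree decompositions, and $c\geq(\theta+\alpha)\spw$ for path decompositions. \qed
\end{proof}

Taking $\alpha=0$ answers the question of the introduction.

\begin{corollary}
Let $\Pi\in\cP$ be restricted to unit jobs, for example \textsc{Chromatic Sum}. Then $\etw(\Pi,0)\geq 2\epw(\Pi,0)$. Moreover:
\begin{itemize}
\item $\Pi$ is solvable in $O^*(t^{(2-\varepsilon)t})$ time for some $\varepsilon>0$, given a tree decomposition of width at most $t$, if and only if the tw-SETH fails;
\item $\Pi$ is solvable in $O^*(t^{(1-\varepsilon)t})$ time for some $\varepsilon>0$, given a path decomposition of width at most $t$, if and only if the pw-SETH fails.
\end{itemize}
\end{corollary}

\section{Discussion}

The logarithm in the bound $(tw\cdot\log n)^{O(tw)}$ can be removed from the dependence on $n$, but it reflects a real cost in the dependence on the width. For unit jobs, replacing the makespan by any problem in $\cP$ leaves the pathwidth exponent unchanged and doubles the treewidth exponent. Our reductions run in both directions, so a better exponent for SAT on either type of decomposition would improve all the corresponding scheduling exponents by the same factor.

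Two questions remain open. First, Theorem~\ref{thm:linear} does not attain the constant of Theorem~\ref{thm:main}, because balancing a decomposition triples its width. We do not know whether \textsc{Chromatic Sum} can be solved in $tw^{(2+o(1))tw}\cdot n$ time on a given decomposition. Second, Theorem~\ref{thm:long} and Lemma~\ref{lem:levels} leave a constant factor between the lower and upper bounds on the number of colors in a minimum sum coloring. The best constant in front of $tw\cdot\log n$, for large treewidth, is not determined here.

\begin{thebibliography}{99}

\bibitem{BarenboimE10}
L.~Barenboim and M.~Elkin.
Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition.
\emph{Distributed Computing}, 22(5--6), 2010.

\bibitem{BelmonteKLMO22}
R.~Belmonte, E.~J. Kim, M.~Lampis, V.~Mitsou, and Y.~Otachi.
Grundy distinguishes treewidth from pathwidth.
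\emph{SIAM Journal on Discrete Mathematics}, 36(3), 2022. arXiv:2008.07425.

\bibitem{BodlaenderH98}
H.~L. Bodlaender and T.~Hagerup.
Parallel algorithms with optimal speedup for bounded treewidth.
\emph{SIAM Journal on Computing}, 27(6), 1998.

\bibitem{BHvL25}
H.~L. Bodlaender, D.~Hermelin, and E.~J. van Leeuwen.
Concurrency constrained scheduling with tree-like constraints.
In \emph{Proc.\ WG}, 2025. arXiv:2504.21502.

\bibitem{CyganFKLMPPS15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DujmovicJW12}
V.~Dujmovi\'c, G.~Joret, and D.~R. Wood.
An improved bound for First-Fit on posets without two long incomparable chains.
\emph{SIAM Journal on Discrete Mathematics}, 26(3), 2012.

\bibitem{ErdosKS90}
P.~Erd\H{o}s, E.~Kubicka, and A.~J. Schwenk.
Graphs that require many colors to achieve their chromatic sum.
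\emph{Congressus Numerantium}, 71:17--28, 1990.

\bibitem{HalldorssonK02}
M.~M. Halld\'orsson and G.~Kortsarz.
Tools for multicoloring with applications to planar graphs and partial $k$-trees.
\emph{Journal of Algorithms}, 42(2), 2002.

\bibitem{Irani94}
S.~Irani.
Coloring inductive graphs on-line.
\emph{Algorithmica}, 11(1), 1994.

\bibitem{IwataY15}
Y.~Iwata and Y.~Yoshida.
On the equivalence among problems of bounded width.
In \emph{Proc.\ ESA}, 2015.

\bibitem{Jansen97}
K.~Jansen.
The optimum cost chromatic partition problem.
In \emph{Proc.\ CIAC}, 1997.

\bibitem{Korhonen21}
T.~Korhonen.
A single-exponential time 2-approximation algorithm for treewidth.
In \emph{Proc.\ FOCS}, 2021.

\bibitem{KubickaS89}
E.~Kubicka and A.~J. Schwenk.
An introduction to chromatic sums.
In \emph{Proc.\ ACM Computer Science Conference}, pages 39--45, 1989.

\bibitem{Lampis25}
M.~Lampis.
The Primal Pathwidth SETH.
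In \emph{Proc.\ SODA}, pages 1494--1564, 2025. arXiv:2403.07239.

\bibitem{LampisSUM}
M.~Lampis.
$k$-SUM hardness implies Treewidth-SETH.
arXiv:2510.08185, 2025.

\bibitem{LampisV26}
M.~Lampis and M.~Vasilakis.
The Primal Pathwidth ETH.
arXiv:2612.30809, 2026.

\bibitem{LokshtanovMS18}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
Known algorithms on graphs of bounded treewidth are probably optimal.
\emph{ACM Transactions on Algorithms}, 14(2):13:1--13:30, 2018.

\bibitem{MillerR85}
G.~L. Miller and J.~H. Reif.
Parallel tree contraction and its application.
In \emph{Proc.\ FOCS}, 1985.

\end{thebibliography}

\end{document}
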